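# The effective number of random projections in context tree selection for linear functional responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duarte, Fraiman, Galves, Ost and Vargas select a context tree from functional data by letting $N$ randomly projected Kolmogorov–Smirnov tests vote on each branch. They calibrate the vote as if the tests were independent. We ask how many independent tests the $N$ projections are worth. We answer this for linear processes with i.i.d. atomless scores of finite variance whose covariance, seen through the Gaussian directions, has eigenvalues regularly varying with index $-a<-1$. Under the null hypothesis, the fraction of directions rejecting a typical sample at level $\alpha$ is $\alpha^{1/\theta(a)+o(1)}$, provided that $\alpha\to0$ and $\log(1/\alpha)$ is negligible compared with the sample sizes. In this range, $N$ projections are worth $N^{\theta(a)+o(1)}$ independent tests. The exponent equals $\frac2\pi\arccos(1-1/a)$ for $a\le2+\sqrt2$, and is given by a different explicit formula beyond that point. For these responses we deduce the boundary between consistency and inconsistency of the voting algorithm. The proof rests on a free energy formula for spherical spin glasses with a power-law reference measure.

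## 1. Introduction

Take two samples of curves with the same law. Project all the curves on a Brownian path and compare the resulting numbers by a Kolmogorov–Smirnov test. Now repeat this with $N$ independent Brownian paths, keeping the same curves. How many independent tests have been performed?

The question comes from Duarte et al. (2016), who retrieve context trees from EEG data. Their algorithm keeps a branch when more than $C$ of $N$ projected tests reject at level $\alpha$. The choice of $C$ relies on their Proposition 1, which asserts that the number of false rejections is asymptotically $\mathrm{Bin}(N,\alpha)$. Hernández et al. (2021) use this calibration with $N=5000$. It amounts to answering that $N$ tests have been performed. Yet all the tests read the same data.

Other work accommodates the dependence without measuring it. Cuesta-Albertos and Febrero-Bande (2010) and Cuesta-Albertos et al. (2019) use general multiplicity corrections. Najman and Svarc (2026) calibrate the average projected distance by permutation. Exceptional directions have been studied for isotropic Gaussian point clouds of growing dimension, where Parisi-type formulas appear (Bickel, Kur and Nadler, 2018; Montanari and Zhou, 2024; Huang, Sellke and Sun, 2026). Those papers ask which projections exist or can be found by an algorithm. To our knowledge, the proportion of exceptional directions for a fixed law on a function space has not been determined.

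We determine it, on the logarithmic scale, for linear processes with a regularly varying spectrum. The answer to the question is then $N^{\theta+o(1)}$, as long as $N$ grows subexponentially in the sample size. The exponent $\theta\in(0,1)$ depends only on the decay of the eigenvalues, and it has a phase transition.

The main step is to compute the free energy of an isotropic Gaussian field on the Hilbert sphere, with a normalized Gaussian vector as reference measure. The closest results concern random potentials with quadratic confinement in growing dimension (Fyodorov and Sommers, 2007; Klimovsky, 2012; Ben Arous and Kivimae, 2024). We borrow from them the reduction to spheres, which yields a supremum over radii of an infimum over order parameters. Our problem has infinitely many scales, and we show that it collapses to one convex problem on $[0,1]$. We use the interpolation of Guerra (2003) and the multi-species formula of Bates and Sohn (2022).

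Section 2 explains the mechanism. Section 3 gives the definitions and Section 4 the results. Section 5 treats Brownian directions. All proofs are in the Appendix.

## 2. Informal presentation of the result

Fix the data and let $R$ be the probability that a fresh direction rejects at level $\alpha$. The number of rejections is then exactly $\mathrm{Bin}(N,R)$. Averaging $R$ over the data gives approximately $\alpha$. What matters for the vote, however, is the typical value of $R$.

Suppose that a curve is $\sum_j\eta_j\psi_j$, with independent standard normal $\eta_j$. A direction $h$ enters the test only through the unit vector
$$v=z/|z|,\qquad z_j=\langle\psi_j,h\rangle .$$
Evaluate the normalized difference of the two empirical distribution functions at the median. As a function of $v$, this is approximately a Gaussian field with covariance $\frac1{2\pi}\arcsin\langle v,v'\rangle$. Such a field is a spherical spin glass.

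A typical $v$ is concentrated on a few coordinates. If the variances of the $z_j$ decay like a power, then with probability $e^{-O(m)}$ the first $m$ coordinates are all as small as the $m$-th. The vector $v$ then explores a sphere of dimension about $m$, on which the field reaches height of order $\sqrt m$. So height $c$ is reached with probability $e^{-O(c^2)}$. Since $\alpha\approx e^{-2c^2}$, this suggests that $R$ is a power of $\alpha$. Finding the power requires solving the spin glass.

## 3. Votes of random projections

Let $\gamma$ be a centered Gaussian measure on $L^2([0,1])$ with covariance operator $K$. The directions $W_1,W_2,\ldots$ are i.i.d. with law $\gamma$ and independent of the data.

**Definition 1.** A law $Q$ on $L^2([0,1])$ is *linear* if it is the law of
$$Y=\psi_0+\varrho\sum_{j\ge1}\eta_j\psi_j .$$
Here the $\psi_j$ are deterministic with $\sum\|\psi_j\|^2<\infty$. The scores $\eta_j$ are i.i.d. and atomless, with mean $0$ and variance $1$. The amplitude $\varrho>0$ is independent of the scores.

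Under $\gamma$, the vector $z(h)=(\langle\psi_j,h\rangle)_{j\ge1}$ is Gaussian in $\ell^2$. Call its covariance $\Gamma$. The positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\Gamma$ are those of $K^{1/2}\Sigma K^{1/2}$, where $\Sigma=\sum_{j\geq1}\psi_j\otimes\psi_j$.

**Definition 2.** A linear law has *index* $a>1$ if $\Gamma$ has infinite rank and $\lambda_{\lceil tj\rceil}/\lambda_j\to t^{-a}$ as $j\to\infty$, for every $t>0$.

For two samples of sizes $n_1,n_2$, let $\hat Q_1^h,\hat Q_2^h$ be the empirical distribution functions of their projections on $h$. Put
$$D^h=\sqrt{\frac{n_1n_2}{n_1+n_2}}\,\sup_t|\hat Q_1^h(t)-\hat Q_2^h(t)|,\qquad R(c)=\gamma\{h:D^h>c\}.$$
Thus $R(c)$ is a function of the samples. The threshold of nominal level $\alpha$ is $c_\alpha=(\frac12\log\frac2\alpha)^{1/2}$.

We now recall the setting of Duarte et al. The stimuli $(X_m)$ form a stationary ergodic chain on a finite alphabet $A$. Its finite context tree $\bar\tau$ is a set of strings of positive probability, called contexts, such that each possible past ends in exactly one of them. Given the stimuli, the responses $Y_m$ are independent, and $Y_m$ has law $Q^w$ when $(\ldots,X_{m-1},X_m)$ ends in the context $w$.

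The data up to time $n$ associate with each string the subsample of responses recorded when that string is completed. For a string $s$, let $\Delta_n^h(s)$ be the largest value of $D^h$ over pairs of nonempty subsamples associated with $bs$ and $b's$, where $b,b'\in A$. The *branch* at $s$ is the set of leaves having $s$ as a proper suffix. It is *terminal* if these leaves all have the form $bs$.

**Definition 3.** The *voting estimator* $\hat\tau_n$ starts from the tree of all observed strings of a fixed length $L$, at least the height of $\bar\tau$. It keeps the terminal branch at $s$ if
$$\#\{m\le N:\Delta_n^{W_m}(s)>c_\alpha\}>C,$$
and otherwise replaces it by the leaf $s$. It stops when all remaining terminal branches have been kept. Here $C\ge0$ is an integer.

This is Algorithm 2 of Duarte et al.

## 4. The effective number of projections

Put $p=1/(a-1)$. For a probability measure $\zeta$ on $[0,1]$, define
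$$x(q)=\zeta([0,q]),\qquad \chi(q)=\int_q^1x(t)\,dt,\qquad S(\zeta)=p\int_0^1\big(\chi(q)^{-p-1}-(1-q)^{-p-1}\big)\,dq .$$
A *mixture* is a series $\xi(q)=\sum_{k\ge1}\xi_kq^k$ with $\xi_k\ge0$ and $0<\xi(1)<\infty$. Set
$$\Theta_a(\xi)=\inf\Big\{\xi(1)-\int\xi\,d\zeta:\ S(\zeta)\le1\Big\},\qquad \theta(a)=\Theta_a\big(\tfrac2\pi\arcsin\big).\tag{4.1}$$

**Theorem 4.1.** *Take two independent i.i.d. samples from the same linear law of index $a$. If $c\to\infty$ and $c^2/\min(n_1,n_2)\to0$, then*
$$-\frac{\log R(c)}{2c^2}\longrightarrow\frac1{\theta(a)}\quad\text{in probability.}$$
*Consequently, if $N\to\infty$ and $\log N=o(\min(n_1,n_2))$, then*
$$\frac{\max_{m\le N}D^{W_m}}{\sqrt{\log N}}\longrightarrow\sqrt{\frac{\theta(a)}2}\quad\text{in probability.}\tag{4.2}$$

The maximum of $M$ independent Kolmogorov variables is asymptotic to $(\frac12\log M)^{1/2}$. So (4.2) says that the $N$ projections are worth $M=N^{\theta(a)+o(1)}$ independent tests.

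To compute the exponent, write $g(q)=q(1-q^2)^{-3/2}$ and $q_0=1/\sqrt2$.

**Proposition 1.** *If $1<a\le2+\sqrt2$, then*
$$\theta(a)=\frac2\pi\arccos\Big(1-\frac1a\Big).$$
*If $a>2+\sqrt2$, the equation*
$$\int_0^qg(t\vee q_0)^{a/(2a-1)}\,dt=(a-1)(1-q)\,g(q)^{a/(2a-1)}\tag{4.3}$$
*has a unique root $q_1$ in $(q_0,1)$, and*
$$\theta(a)=\frac2\pi\left(\arccos q_1+\frac{((a-2)q_1-1)\sqrt{1-q_1}}{(1+q_1)^{3/2}}\right)<\frac2\pi\arccos\Big(1-\frac1a\Big).$$
*In both cases $0<\theta(a)<1$.*

The minimizer in (4.1) is a point mass in the first case and has support $[q_0,q_1]$ in the second. In spin glass terms, full replica symmetry breaking begins at $a=2+\sqrt2$, where $\theta=1/2$.

**Remark 1.** For these laws, Proposition 1 of Duarte et al. fails at every sufficiently small $\alpha$, even for a branch with two leaves and $N=2$. Indeed, a binomial limit would give $ER(c_\alpha)\to\alpha$ and $ER(c_\alpha)^2\to\alpha^2$, hence $R(c_\alpha)\to\alpha$ in probability. If this held for arbitrarily small $\alpha$, then $R(c_{\alpha_n})/\alpha_n\to1$ along some slowly vanishing sequence $\alpha_n$. This contradicts $\theta(a)<1$. Their consistency theorem, which uses one direction, does not rely on that proposition.

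We turn to tree selection. Let $\mathcal S$ be the set of strings $s$ of length less than $L$ that end in a context $w(s)$ and have at least two extensions $bs$ of positive probability. These are the strings at which a spurious branch can be kept.

**Theorem 4.2.** *Assume that each $Q^w$ is linear of index $a_w$ and that $\mathcal S\neq\emptyset$. Assume also that each terminal branch of $\bar\tau$ contains two contexts whose laws have different projections on $\gamma$-almost every direction. Put $\bar\theta=\max_{s\in\mathcal S}\theta(a_{w(s)})$. Let the parameters of the voting estimator satisfy*
$$\alpha_n\to0,\qquad \log\frac1{\alpha_n}=o(n),\qquad \frac{\log(N_n/(C_n+1))}{\log(1/\alpha_n)}\to\rho\in(0,\infty).$$
*Then $P(\hat\tau_n=\bar\tau)$ tends to $1$ if $\rho<1/\bar\theta$, and to $0$ if $\rho>1/\bar\theta$.*

Independent votes would put the boundary at $\rho=1$. The assumption on projections holds when $\gamma$ is nondegenerate and the two laws are distinct and satisfy the Carleman condition (Cuesta-Albertos, Fraiman and Ransford, 2006).

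Both theorems rest on the following formula. For a random field $H$ and a finite measure $\nu$, write
$$\mathcal F_\beta(H,\nu)=E\log\int e^{\beta H}\,d\nu .$$

**Theorem 4.3.** *Let $\xi$ be a mixture and $H$ a centered Gaussian field on the unit sphere of $\ell^2$ with covariance $\xi(\langle v,v'\rangle)$. Let $\nu$ be the law of $z/|z|$, where the $z_j\sim N(0,\lambda_j)$ are independent and $(\lambda_j)$ is as in Definition 2. Then*
$$\lim_{\beta\to\infty}2\beta^{-2}\mathcal F_\beta(H,\nu)=\Theta_a(\xi).$$
*For fixed $k$, the upper bound holds uniformly over all variance sequences $(\lambda_j')$ with $\lambda_{j+k}\le\lambda_j'\le\lambda_j$.*

## 5. Case study: Brownian directions

Let $\gamma$ be the law of Brownian motion or of the Brownian bridge. The eigenvalues of $K$ are of order $j^{-2}$, and those of $\Sigma$ are summable. The singular value inequality for products gives
$$\lambda_{2j-1}\le\lambda_j(K)\lambda_j(\Sigma)=o(j^{-3}).$$
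Every linear law that has an index therefore has $a\ge3$, and
$$\theta(a)\le\tfrac2\pi\arccos\tfrac23<0.54 .$$
Within this class, $N$ Brownian directions are asymptotically worth fewer than $N^{0.54}$ independent tests, however rough the responses are. The first bound is attained when $\Sigma$ has eigenvalues $1/(j\log^2(j+1))$ in the eigenbasis of $K$.

Suppose next that the directions are Brownian motions and that each response is a context-dependent mean plus a Brownian motion. Then $\lambda_j=\lambda_j(K)^2$ and $a=4$. Equation (4.3) gives $q_1\approx0.82$ and $\theta(4)\approx0.46$. The fraction of directions rejecting at a small level $\alpha$ is thus about $\alpha^{2.17}$ on the logarithmic scale. With $N_n=n$, $C_n=0$ and a threshold proportional to $\sqrt{\log n}$, the critical constant in Theorem 4.2 is $\sqrt{\theta(4)/2}\approx0.48$. The union bound requires $1/\sqrt2\approx0.71$.

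These are logarithmic asymptotics for curves of infinite rank. They do not give critical values at $\alpha=0.05$ for curves on a fixed grid. For that purpose the vote can be calibrated by permutation, as Najman and Svarc (2026) do for the average distance.

## Appendix A. Mathematical proofs

### A.1. Results used in the proofs

All fields are taken jointly measurable. An inequality between free energies whose constants do not depend on $\nu$ need only be proved for finitely supported $\nu$. To see this, normalize $\nu$ and replace it by the empirical measure of an independent sample. The resulting logarithms converge. They are uniformly integrable because they lie between the empirical means of $\beta H$ and $e^{\beta H}$.

For centered Gaussian fields of bounded variance, write $d_H(v,v')=E(H(v)-H(v'))^2$. We use two standard facts.

**(G1)** If $d_H\le d_{H'}+\varepsilon$, then $\mathcal F_\beta(H,\nu)\le\mathcal F_\beta(H',\nu)+\varepsilon\beta^2/4$. This is Gaussian interpolation; see Chatterjee (2005a).

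**(G2)** If $\operatorname{Var}H\le\sigma^2$, then $\mathcal F_\beta(H,\nu)\le\log\int d\nu+\beta^2\sigma^2/2$, by Jensen's inequality. If $\nu=\nu_1+\cdots+\nu_M$, Gaussian concentration gives
$$\mathcal F_\beta(H,\nu)\le\max_i\mathcal F_\beta(H,\nu_i)+\log M+\beta\sigma\sqrt{2\log M}.$$

We also use three results from spin glass theory.

**(P)** *Talagrand's positivity principle* (Panchenko, 2007, Theorem 1). For each $\varepsilon>0$, the Euclidean unit sphere carries a random field $\mathfrak h$ with the following properties. It is conditionally centered Gaussian, with variance bounded in terms of $\varepsilon$ only. For every probability measure $\nu$, two independent draws from the measure proportional to $e^{\mathfrak h}d\nu$ satisfy $\langle v,v'\rangle\le-\varepsilon$ with averaged probability at most $\varepsilon$.

**(R)** *Ruelle cascades* (Panchenko, 2013, Theorem 2.9). Let $(P_\omega)_{\omega\in\mathbb N^r}$ be the cascade weights with parameters $0<x_0<\cdots<x_{r-1}<1$. Attach independent variables to the vertices of the tree, identically distributed within each generation. Let $X_r(\omega)$ be a fixed function of the variables on the path from the root to $\omega$. Define $X_l=x_l^{-1}\log E_{l+1}e^{x_lX_{l+1}}$, where $E_{l+1}$ integrates generation $l+1$. Then
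$$E\log\sum_\omega P_\omega e^{X_r(\omega)}=EX_0 .$$
This holds for bounded $X_r$, and by monotone convergence for $X_r$ bounded below.

**(CS)** *The multi-species Crisanti–Sommers formula* (Bates and Sohn, 2022, Corollary 2.3). For a probability measure $\mu$ on $[0,\bar t]$, with $\bar t<r$, put
$$\chi_\mu(t)=\int_t^r\mu([0,s])\,ds,\qquad I_r(\mu)=\int_0^{\bar t}\frac{dt}{\chi_\mu(t)}+\log(r-\bar t).$$
The value does not depend on $\bar t$. Fix finitely many $m_i,r_i>0$ and put $\bar r=\sum m_ir_i$. Let $\sigma^{(i)}$ be independent and uniform on spheres of squared radius $m_ir_i$, in dimensions asymptotic to $m_i\beta^2$. Let $\nu_\beta$ be the law of $(\sigma^{(i)})_i/\sqrt{\bar r}$. If $H$ has a polynomial mixture $\xi$, then
$$\lim_{\beta\to\infty}\frac{2\mathcal F_\beta(H,\nu_\beta)}{\beta^2}\ge\inf\Big\{\xi(1)-E\,\xi\Big(\sum_i\frac{m_it_i}{\bar r}\Big)+\sum_im_i\big(I_{r_i}(\mathrm{law}\ t_i)-\log r_i\big)\Big\}.$$
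The infimum is over random vectors with $t_i\in[0,r_i)$ bounded away from $r_i$.

Bates and Sohn prove equality when the infimum is restricted to vectors carried by monotone paths. In their notation, $t_i=r_i\Phi^i(q)$ with $q\sim\zeta$. Their convexity assumption holds because $\xi$ is convex on $[0,1]$.

Facts about regular variation, including Potter's bounds and Karamata's theorem, are taken from Bingham, Goldie and Teugels (1987).

### A.2. Proof of Proposition 1

Suppose that $q_*=\max\operatorname{supp}\zeta<1$. Then $S(\zeta)=1$ is equivalent to
$$p\int_0^{q_*}\chi^{-p-1}=(1-q_*)^{-p}.\tag{A.1}$$
For $\kappa>0$, define $f$ on $[0,1)$ by
$$f(0)=f'(0)=0,\qquad f''=\kappa\chi^{-p-2}.$$
Call $\zeta$ *stationary* for $\xi$ if $q_*<1$, (A.1) holds, and for some $\kappa$ the function $f-\xi$ attains its minimum over $[0,1)$ at every point of $\operatorname{supp}\zeta$. This adapts the optimality criterion of Talagrand (2006).

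**Proposition 2.** *A stationary measure minimizes (4.1), and does strictly better than every other feasible measure supported in $[0,1)$. Every polynomial mixture has a stationary measure.*

*Proof.* Let $\zeta,\tilde\zeta$ be supported in $[0,1)$. We have
$$\tilde\chi(q)-\chi(q)=-\int(s-q)_+\,d(\tilde\zeta-\zeta)(s).$$
Strict convexity of $t\mapsto t^{-p-1}$ therefore gives
$$S(\tilde\zeta)-S(\zeta)\ge\frac{p(p+1)}\kappa\int f\,d(\tilde\zeta-\zeta),\tag{A.2}$$
strictly unless $\tilde\zeta=\zeta$. The right side is the directional derivative of $S$.

If $\zeta$ is stationary and $S(\tilde\zeta)\le1$, it follows that
$$\int\xi\,d(\tilde\zeta-\zeta)\le\int f\,d(\tilde\zeta-\zeta)\le0 .$$
A general competitor is the limit of its images under $s\mapsto s\wedge t$ as $t\uparrow1$, and these maps do not increase $S$. This proves the first assertion.

Now let $\xi$ be a polynomial. The functional $S$ is convex, it is weakly lower semicontinuous by Fatou's lemma, and $S(\delta_0)=0<1$. So a minimizer $\zeta$ exists and has a Lagrange multiplier $k\ge0$. That is, $\zeta$ minimizes $-\int\xi\,d\zeta+kS(\zeta)$ on $\{S<\infty\}$, and $k(S(\zeta)-1)=0$. If $k=0$, comparison with $\delta_s$ as $s\uparrow1$ forces $\zeta=\delta_1$, which is infeasible. Hence $k>0$ and $S(\zeta)=1$.

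Replace $\zeta$ by its image under $s\mapsto s\wedge t$, and put $e=\int(s-t)_+\,d\zeta$. The function $\chi$ increases everywhere, by exactly $e$ on $[0,t]$, and remains at most $1-q$. So $S$ decreases by at least
$$p(p+1)\,e\int_0^t(1-q)^{-p-2}dq,$$
while $\int\xi\,d\zeta$ decreases by at most $\xi'(1)e$. For $t$ near $1$, minimality forces $e=0$. Thus $q_*<1$.

Finally, take $\kappa=kp(p+1)$ and differentiate in the direction $\delta_s-\zeta$. This gives $(f-\xi)(s)\ge\int(f-\xi)\,d\zeta$ for all $s<1$, so $\zeta$ is stationary. ∎

*Proof of Proposition 1.* We exhibit a stationary measure for $\xi=\arcsin$, for which $\xi''=g$. Differentiation gives the following facts.

1. The function $\xi'(q)/q$ decreases on $(0,q_0]$ to the value $2=g(q_0)$.
2. We have $g'/g=(1+2q^2)/(q(1-q^2))$. Hence $(1-q)^2g(q)$ decreases on $[\frac12,1)$.
3. We have $(g^{-1/2})''=3(1-2q^2)g^{-1/2}/(4q^2(1-q^2)^2)$. Hence $g^{-1/2}$ is strictly concave on $[q_0,1)$.

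*The case $a\le2+\sqrt2$.* Take $\zeta=\delta_{q_*}$ with $q_*=1-1/a\le q_0$. It satisfies (A.1). Choose $\kappa$ so that $f'(q_*)=\xi'(q_*)$.

Since $f''$ is nondecreasing, so is $f'(q)/q$. By fact 1, $f'\le\xi'$ on $[0,q_*]$ and $f'\ge\xi'$ on $[q_*,q_0]$. Also $f''(q_0)\ge f'(q_0)/q_0\ge g(q_0)$. On $[q_0,1)$ the function $(1-q)^2f''$ increases, so fact 2 gives $f''\ge g$ there. Thus $f-\xi$ is minimal at $q_*$, and $\theta(a)=\frac2\pi\arccos q_*$.

*The case $a>2+\sqrt2$.* Put $e=(p+1)/(p+2)=a/(2a-1)$ and
$$\Psi(q)=p\int_0^qg(t\vee q_0)^e\,dt-(1-q)g(q)^e .$$
Then $\Psi(q_0)<0$, because $q_0<1-1/a$. Also $\Psi(1-)>0$, because $e<2/3$. On $(q_0,1)$,
$$\Psi'=(p+1)g^e(1-\ell),\qquad\text{where }\ \ell(q)=\frac{1+2q^2}{(p+2)q(1+q)}<1 .$$
So (4.3) has a unique root $q_1$.

Set $\kappa=g(q_1)(1-q_1)^{p+2}$ and
$$\chi(q)=\begin{cases}(\kappa/g(q\vee q_0))^{1/(p+2)},&q\le q_1,\\ 1-q,&q\ge q_1.\end{cases}$$
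Its left derivative at $q_1$ is $-\ell(q_1)>-1$. With fact 3, this shows that $\chi$ is concave. Hence $x=-\chi'$ is the distribution function of a measure $\zeta$ with support $[q_0,q_1]$. For this measure, (A.1) is the equation $\Psi(q_1)=0$.

On $[0,q_0]$ we have $f'(q)=2q\le\xi'(q)$. On $[q_0,q_1]$ we have $f'=\xi'$. On $[q_1,1)$ we have $f''\ge g$, by fact 2. So $\zeta$ is stationary. Integration by parts and (A.1) give
$$\frac\pi2\theta(a)=\int_0^1x\xi'=\arccos q_1+\int_0^{q_1}xf'=\arccos q_1-(1-q_1)\xi'(q_1)+\frac{g(q_1)(1-q_1)^2}p .$$
This is the stated formula. The strict inequality follows by comparison with the feasible measure $\delta_{1-1/a}$. Finally, $\theta(a)>0$ because $\zeta\ne\delta_1$. ∎

### A.3. Proof of Theorem 4.3

Truncate the series $\xi$, discarding coefficients of total mass $\varepsilon$. This changes $\Theta_a$ by at most $\varepsilon$ and, by (G1), changes $\mathcal F_\beta$ by at most $\varepsilon\beta^2$. We may therefore assume that $\xi$ is a polynomial. The theorem then follows from Propositions 3 and 4 below.

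Fix a stationary $\zeta$, with its $\kappa$ and $f$, and write $\Theta=\Theta_a(\xi)$. We have $f'=\xi'$ on $\operatorname{supp}\zeta$. If $0$ is in the support, this holds there too, since minimality forces $\xi'(0)=0$. Put
$$u=\frac{\kappa}{p+1}\chi^{-p-1},\qquad u_*=u(q_*),\qquad\chi_*=1-q_* .$$
Then $\chi$ is a constant multiple of $u^{1/a-1}$, and
$$u'=xf'',\qquad \chi f''=(p+1)u,\qquad p\int_0^{q_*}u=u_*\chi_* .\tag{A.3}$$
The last identity is (A.1).

**Proposition 3.** *We have $\limsup2\beta^{-2}\mathcal F_\beta(H,\nu)\le\Theta$, with the uniformity stated in Theorem 4.3.*

*Proof.* **Step 1: two identities.** Put $\bar y=\xi'(1)$ and
$$U(y)=u(0)+\int(y-\xi'(s))_+\,\zeta(ds).$$
We claim that
$$\int_0^{\bar y}U^{1/a-1}=a\,U(\bar y)^{1/a},\qquad\int_0^1U(\xi'(q))\,dq=\Theta.\tag{A.4}$$

Since $f'=\xi'$ on the support, $U(f'(q))=u(q)$. By (A.3), $\int_0^{q_*}\chi f''=au_*\chi_*$. The substitution $y=f'(q)$ therefore gives
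$$\int_0^{\xi'(q_*)}U^{1/a-1}=au_*^{1/a}.$$
Beyond $\xi'(q_*)$ we have $U'=1$, and the first identity follows.

For the second, direct integration gives
$$\int_0^1U(\xi'(q))\,dq=u(0)+\Theta-\int(1-s)f'(s)\,\zeta(ds).$$
By Fubini's theorem and (A.3), the last integral equals
$$\int_0^{q_*}f''\big(\chi-(1-q)x\big)\,dq=(p+1)\int_0^{q_*}u-\int_0^{q_*}(1-q)u'\,dq=u(0).$$
This proves (A.4).

Fix $\varepsilon>0$. Adding $\varepsilon$ to $U$ turns the first identity into a strict inequality. We may then approximate $\zeta$ by a measure $\tilde\zeta$ whose atoms are exactly $0=s_0<\cdots<s_r=1$. We obtain
$$\tilde U(y)=u(0)+\varepsilon+\int(y-\xi'(s))_+\,\tilde\zeta(ds)$$
such that, with $\bar U=\tilde U(\bar y)$,
$$\int_0^{\bar y}\tilde U^{1/a-1}<a\bar U^{1/a},\qquad\int_0^1\tilde U(\xi'(q))\,dq\le\Theta+2\varepsilon.\tag{A.5}$$

**Step 2: Guerra's interpolation.** Let $\tilde x$ be the distribution function of $\tilde\zeta$, and take the cascade with $x_l=\tilde x(s_l)$. For leaves $\omega,\omega'$ sharing exactly $l$ initial coordinates, write $q=s_l$. Let $Z_\omega$ have i.i.d. centered Gaussian coordinates, each with covariance $\xi'(q)$ in $\omega$. Let $Z^0_\omega$ be an independent centered Gaussian family with covariance $q\xi'(q)-\xi(q)$.

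For a finitely supported measure $\nu'$ on the sphere, consider
$$E\log\sum_\omega P_\omega\int\exp\Big(\beta\sqrt t\,(H(v)+Z^0_\omega)+\beta\sqrt{1-t}\,\langle Z_\omega,v\rangle+\mathfrak h(v)\Big)\nu'(dv),$$
with $\mathfrak h$ as in (P). Its derivative in $t$ is $-\beta^2/2$ times the expected Gibbs average of
$$\xi(\langle v,v'\rangle)-\xi(q)-\xi'(q)(\langle v,v'\rangle-q).$$
This expression is bounded. By convexity on $[0,1]$, it is at least $-O(\varepsilon)$ when $\langle v,v'\rangle\ge-\varepsilon$. So (P) bounds the derivative above by $O(\varepsilon)\beta^2$.

Removing $\mathfrak h$ changes the endpoints by a bounded amount, by Jensen's inequality. Evaluating the $Z^0$ term by (R), we get
$$\mathcal F_\beta(H,\nu')\le E\log\sum_\omega P_\omega\int e^{\beta\langle Z_\omega,v\rangle}d\nu'-\frac{\beta^2}2\int_0^1\tilde x\,q\,\xi''\,dq+O(\varepsilon)\beta^2+O_\varepsilon(1).\tag{A.6}$$
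The constants do not depend on $\nu'$, so (A.6) holds for every finite measure.

**Step 3: one shell.** Let $\nu'$ be the part of $\nu$ coming from the shell $e^{(i-1)\varepsilon}\le|z|<e^{i\varepsilon}$, and put $\bar z=e^{-i\varepsilon}z$. By (G1), replacing $v$ by $\bar z$ on the right of (A.6) costs $O(\varepsilon)\beta^2$. Then bound the indicator of the shell by $\exp(\beta^2\bar U(1-|\bar z|^2)/2)$.

The coordinates of $\beta\bar z$ have variances $T\lambda_j$, where $T=\beta^2e^{-2i\varepsilon}$. Put
$$\Lambda(y)=\sum_j\log(1+y\lambda_j),\qquad b_j=\frac1{T\lambda_j}.$$
The integral over $z$ is Gaussian, and its logarithm is
$$\frac{\beta^2\bar U}2-\frac{\Lambda(T\bar U)}2+\sum_j\frac{Z_{\omega,j}^2}{2(b_j+\bar U)} .$$
For $Z\sim N(0,\sigma^2)$ and $b>x\sigma^2>0$,
$$\frac1x\log E\exp\frac{x(t+Z)^2}{2b}=\frac{t^2}{2(b-x\sigma^2)}+\frac12\int_0^{\sigma^2}\frac{dy}{b-xy}.$$
The function $\tilde U$ has slope $x_l$ on $[\xi'(s_l),\xi'(s_{l+1})]$ and is constant on $[0,\xi'(0)]$. So the recursion (R) turns the last sum into
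$$\frac12\sum_j\int_0^{\bar y}\frac{dy}{b_j+\tilde U(y)}=\frac12\int_0^{\bar y}T\Lambda'(T\tilde U(y))\,dy .$$
Integration by parts gives $\bar U-\int_0^1\tilde x\,q\,\xi''\,dq=\int_0^1\tilde U(\xi'(q))\,dq$. Hence
$$2\mathcal F_\beta(H,\nu')\le(\Theta+O(\varepsilon))\beta^2+O_\varepsilon(1)+\Big[\int_0^{\bar y}T\Lambda'(T\tilde U(y))\,dy-\Lambda(T\bar U)\Big].\tag{A.7}$$

**Step 4: all shells.** The counting function $n(y)=\#\{j:y\lambda_j\ge1\}$ is regularly varying with index $1/a$. By Potter's bounds,
$$\Lambda(y)\sim n(y)\int_0^\infty\log(1+t^{-a})\,dt,\qquad y\Lambda'(y)\sim n(y)\int_0^\infty\frac{dt}{1+t^a}.$$
Integration by parts shows that the first integral is $a$ times the second. As $T\to\infty$, the bracket in (A.7) divided by $\Lambda(T)$ therefore tends to
$$\frac1a\int_0^{\bar y}\tilde U^{1/a-1}-\bar U^{1/a},$$
which is negative by (A.5). So the bracket is bounded above, uniformly in $T>0$.

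The region $e^{-\beta^3}\le|z|\le e^{\beta^3}$ is covered by $O(\beta^3/\varepsilon)$ shells. Its complement has probability $O(e^{-\beta^3})$. Now (G2) and (A.7) give the upper bound.

For a sequence $(\lambda'_j)$ as in the theorem, the positive term of the bracket does not increase. The term $\Lambda(T\bar U)$ decreases by at most $k\log(1+T\bar U\lambda_1)=o(\Lambda(T))$. The estimate for the complement is also uniform. This proves the uniformity. ∎

**Proposition 4.** *We have $\liminf2\beta^{-2}\mathcal F_\beta(H,\nu)\ge\Theta$.*

*Proof.* We divide the coordinates into blocks, prescribe the radius of each block, and apply (CS).

**Step 1: the radii.** For $y>0$ put $b_y=By^a$ and $\chi_y(q)=1/(b_y+u(q))$. The integral $\int_0^\infty\chi_y\,dy$ is proportional to $u^{1/a-1}$, so we can choose $B$ to make it equal to $\chi$ for all $q$. Differentiating in $u$, and separately integrating by parts in $y$, we obtain
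$$\int_0^\infty\chi_y\,dy=\chi,\qquad\int_0^\infty\chi_y^2\,dy=\frac1{f''},\qquad\int_0^\infty\log\Big(1+\frac u{b_y}\Big)dy=au\chi .\tag{A.8}$$
Define $\varphi_y(q)=\int_0^qf''\chi_y^2$. Then $\chi_y'=-x\varphi_y'$ and $\chi_y(1-)=0$. Hence
$$r_y:=\varphi_y(1-)=\varphi_y(q_*)+\chi_y(q_*).$$
By (A.8), $\int_0^\infty\varphi_y(q)\,dy=q$ and $\int_0^\infty r_y\,dy=1$.

Let $\mu_y$ be the image of $\zeta$ under $\varphi_y$. In the notation of (CS), with $r=r_y$, we have $\chi_{\mu_y}(\varphi_y(q))=\chi_y(q)$. Define a convex function $f_y$ on $[0,r_y)$ by $f_y(0)=f_y'(0)=0$ and $f_y''=\chi_{\mu_y}^{-2}$. A change of variables gives
$$f_y'(\varphi_y(q))=f'(q),\qquad\int_0^\infty f_y(\varphi_y(q))\,dy=f(q).\tag{A.9}$$
The argument for (A.2), applied to $t\mapsto1/t$, shows that every $\mu$ supported in $[0,r_y)$ satisfies
$$I_{r_y}(\mu)\ge I_{r_y}(\mu_y)+\int f_y\,d(\mu-\mu_y).\tag{A.10}$$

Finally, put $e_y=I_{r_y}(\mu_y)+\log b_y+1-b_yr_y$. We have $I_{r_y}(\mu_y)=\int_0^{q_*}f''\chi_y+\log\chi_y(q_*)$ and $1-b_y\chi_y=u\chi_y$. Therefore
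$$e_y=\int_0^{q_*}uf''\chi_y^2-\log\Big(1+\frac{u_*}{b_y}\Big)+u_*\chi_y(q_*).$$
By (A.8) and (A.3),
$$\int_0^\infty e_y\,dy=\int_0^{q_*}u-(a-1)u_*\chi_*=0.\tag{A.11}$$

**Step 2: finitely many blocks.** Partition $[\delta,1/\delta)$ into intervals $[y_i,y_i+m_i)$ of length at most $m$. Write $b_i,r_i,\varphi_i,f_i,\mu_i$ for the objects at $y_i$. Below, $o(1)$ denotes a quantity that vanishes when $\beta\to\infty$, then $m\to0$, then $\delta\to0$. In particular, $\bar r=\sum m_ir_i=1+o(1)$.

Fix $\bar q\in(q_*,1)$ with $f'(\bar q)\ge\xi'(1)$. This is possible because $f'(1-)=\infty$. Given $t_i\in[0,r_i)$, put $q=\sum m_it_i/\bar r$ and $\hat q=q\wedge\bar q$. Bound $f_i$ below by its tangent at $\varphi_i(\hat q)$. By (A.9), all these tangents have the same slope $f'(\hat q)$, so
$$\begin{aligned}\sum_im_if_i(t_i)&\ge f(\hat q)+f'(\hat q)(q-\hat q)-o(1)\\&\ge\xi(q)+(f-\xi)(\hat q)-o(1)\\&\ge\xi(q)+\int(f-\xi)\,d\zeta-o(1).\end{aligned}$$
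The last line uses stationarity. The error is uniform, because the Riemann sums converge uniformly in $\hat q\in[0,\bar q]$. Likewise, $\sum m_i\int f_i\,d\mu_i=\int f\,d\zeta+o(1)$.

Insert these two estimates and (A.10) into (CS). This gives
$$2\beta^{-2}\mathcal F_\beta(H,\nu_\beta)\ge\Theta+\sum_im_i\big(I_{r_i}(\mu_i)-\log r_i\big)-o(1).\tag{A.12}$$

**Step 3: the cost of the radii.** Multiplying $z$ by a positive constant does not change $\nu$. We may thus assume that
$$\operatorname{Var}z_j=\frac{\lambda_j}{B\beta^2\lambda_{\lceil\beta^2\rceil}} .$$
Then $\beta^2b_{j/\beta^2}\operatorname{Var}z_j\to1$, uniformly for $\delta\le j/\beta^2\le1/\delta$. We impose three independent restrictions.

- For $j<\delta\beta^2$, require $|z_j|\le1/\beta$. These coordinates then have total squared norm at most $\delta$. Potter's bounds give $\beta^2\operatorname{Var}z_j=O((j/\beta^2)^{-a-1})$. So the restriction has probability at least $\exp(-O(\delta\log\frac1\delta)\beta^2)$.

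- For $j\ge\beta^2/\delta$, require the total squared norm to be at most twice its mean. This has probability at least $1/2$. By Karamata's theorem, the mean is $O(\delta^{a-1})$ for large $\beta$.

- Let $z^{(i)}$ collect the coordinates with $j/\beta^2\in[y_i,y_i+m_i)$. Require $m_ir_i\le|z^{(i)}|^2\le(1+m)m_ir_i$ for every $i$.

On the last event, the joint density of the blocks is at least $e^{-o(1)\beta^2}$ times that of independent isotropic blocks with coordinate variances $1/(\beta^2b_i)$. For such blocks, Cramér's theorem gives the event probability at least $e^{-(J+o(1))\beta^2/2}$, where
$$J=\sum_im_i\big(b_ir_i-1-\log(b_ir_i)\big).$$

The law of $z$ therefore dominates $e^{-(J+o(1))\beta^2/2}$ times a probability measure under which the restrictions hold and the block directions are independent and uniform. Under that measure, $z/|z|$ is uniformly within $o(1)$ of a point with law $\nu_\beta$. Since $\xi$ is Lipschitz, (G1) and (A.12) give
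$$2\beta^{-2}\mathcal F_\beta(H,\nu)\ge2\beta^{-2}\mathcal F_\beta(H,\nu_\beta)-J-o(1)\ge\Theta+\sum_im_ie_{y_i}-o(1).$$
By (A.11), the last sum is $o(1)$. ∎

### A.4. Proof of Theorem 4.1

Write $\theta=\theta(a)$ and $v=v(h)=z(h)/|z(h)|$. We regard fields on the sphere as functions of $h$.

For a unit vector $v$, the variable $\varrho\langle v,\eta\rangle$ is atomless. Let $A_{v,t}$ be the event that it does not exceed its $t$-quantile, where $0<t<1$. Let $G_t(v)$ be the centered Gaussian field with the covariance of the indicators of these events, so that
$$d_{G_t}(v,v')=P(A_{v,t}\triangle A_{v',t}).$$
Let $H$ have covariance $\frac1{2\pi}\arcsin\langle v,v'\rangle$, so that $d_H(v,v')=\angle(v,v')/\pi$. By rotation invariance and Theorem 4.3,
$$\mathcal F_\beta(H,\gamma)\sim\theta\beta^2/8.$$

Propositions 5 and 6 compare $G_t$ with $H$. Proposition 7 returns to the samples. For $J\subset\mathbb N$, let $v_J$ be $v$ with the coordinates outside $J$ set to zero.

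**Proposition 5.** *Given $t$ and $\varepsilon>0$, the following holds for all small $\delta$. Let $J$ be finite, and let $v,v'$ be unit vectors with $|v_J-v_J'|\le\delta$. Suppose that $v_{J^c}$ and $v'_{J^c}$ are nonzero and have sup norm at most $\delta$. Then*
$$d_{G_t}(v,v')\le\frac{\angle(v_{J^c},v'_{J^c})}\pi+\varepsilon,\qquad d_H(v,v')\le|v_{J^c}|\,\frac{\angle(v_{J^c},v'_{J^c})}\pi+\varepsilon .$$
*If $J=\emptyset$ and $t=\frac12$, then also $|d_{G_t}(v,v')-d_H(v,v')|\le\varepsilon$.*

*Proof.* Suppose that the first inequality fails along a sequence with $\delta\to0$. Pass to a subsequence on which $\langle v_J,\eta\rangle$ converges in law to some $V$, $|v_{J^c}|\to\sigma$, and the cosine of the angle tends to $q$. By the Lindeberg–Feller theorem,
$$(\langle v,\eta\rangle,\langle v',\eta\rangle)\Rightarrow(V+\sigma Z,\,V+\sigma Z').$$
Here $Z,Z'$ are jointly Gaussian, standard, with correlation $q$, and independent of $V$.

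The common marginal law is atomless. Indeed, it is normal if $\|v\|_\infty\to0$. Otherwise it has the law of $b\eta_1$, for some $b\neq0$, as a convolution factor. It remains atomless after multiplication by $\varrho$.

Along a further subsequence, both quantiles converge to $t$-quantiles of this law. Any two such quantiles define the same event up to a null set. If $\sigma=0$, the limit of $d_{G_t}(v,v')$ is therefore $0$. If $\sigma>0$, conditioning on $V$ and $\varrho$ expresses the limit as an average over $y$ of
$$P(\{Z\le y\}\triangle\{Z'\le y\})=\frac1\pi\int_q^1\frac{e^{-y^2/(1+r)}}{\sqrt{1-r^2}}\,dr\le\frac{\arccos q}\pi .$$
This is a contradiction. When $J=\emptyset$ and $t=\frac12$, the same argument has $V=0$, $\sigma=1$ and $y=0$. Equality then holds, which proves the last assertion.

For the second inequality, rotate $v_{J^c}$ to the direction of $v'_{J^c}$, keeping $v_J$ fixed. This path on the sphere has length $|v_{J^c}|\angle(v_{J^c},v'_{J^c})$. It ends within Euclidean distance $\delta+\sqrt{2\delta}$ of $v'$. ∎

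**Proposition 6.** *For every $t\in(0,1)$, $\limsup\beta^{-2}\mathcal F_\beta(G_t,\gamma)\le\theta/8$. For $t=\frac12$, the limit exists and equals $\theta/8$.*

*Proof.* Take $\varepsilon,\delta$ as in Proposition 5, and put $J(h)=\{j:|v_j|>\delta\}$. This set has at most $\delta^{-2}$ elements. We first bound the number of sets that matter.

Let $m=\lceil\beta^3\rceil$ and $r=e^{-2}\lambda_m$. Then $1/r$ is polynomially bounded in $\beta$. Considering the first $m$ eigendirections of $\Gamma$ gives $\gamma\{|z|^2\le r\}\le e^{-m}$. The set $I=\{j:\Gamma_{jj}>r\beta^{-4}\}$ has polynomial size. For large $\beta$,
$$\sum_{j\notin I}\gamma\{|z_j|>\delta\sqrt r\}\le e^{-\delta^2\beta^4/4}\sum_j\frac{4\Gamma_{jj}}{\delta^2r}\le e^{-\beta^3}.$$
Thus $J(h)\subset I$ outside a set of measure at most $2e^{-\beta^3}$. By (G2), that set is negligible. The remaining directions split into polynomially many cells, on each of which $J$ is fixed and $v_J$ has diameter at most $\delta$.

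On a cell, compare $G_t$ with $H_J=H(z_{J^c}/|z_{J^c}|)$. The covariance of $z_{J^c}$ is a compression of $\Gamma$, so its $j$-th eigenvalue lies between $\lambda_{j+|J|}$ and $\lambda_j$. By Proposition 5, (G1) and the uniform part of Theorem 4.3,
$$\mathcal F_\beta(G_t,\gamma|_{\rm cell})\le\mathcal F_\beta(H_J,\gamma)+\varepsilon\beta^2/4\le(\theta/8+\varepsilon/4+o(1))\beta^2,$$
uniformly over cells. Now (G2) gives the upper bound.

For the lower bound, take $\varepsilon_0,\delta_0$ as in Proposition 5 with $t=\frac12$. Put
$$\Omega=\{h:\|v\|_\infty\le\delta_0\},\qquad\sigma_0=\sqrt{1-\delta_0^2}.$$
Use the preceding cells with arbitrarily small $\varepsilon$ and with $\delta\le\delta_0$. Outside $\Omega$ we have $|v_{J^c}|\le\sigma_0$. There, the second inequality of Proposition 5 compares $H$ with $\sqrt{\sigma_0}\,H_J$ on each cell. The same argument gives
$$\limsup\beta^{-2}\mathcal F_\beta(H,\gamma|_{\Omega^c})\le\sigma_0\theta/8<\theta/8 .$$
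By (G2), the set $\Omega$ must carry the whole free energy, that is, $\mathcal F_\beta(H,\gamma|_\Omega)\sim\theta\beta^2/8$. The last assertion of Proposition 5 and (G1) give
$$\mathcal F_\beta(G_{1/2},\gamma)\ge\mathcal F_\beta(H,\gamma|_\Omega)-\varepsilon_0\beta^2/4 .$$
Let $\varepsilon_0\to0$. ∎

Now pool the two samples and put $n_0=\min(n_1,n_2)$. Let $U_i(h)$ be the probability integral transform of $\langle Y_i,h\rangle$. Let $w_i$ equal $\sqrt{n_1n_2/(n_1+n_2)}$ times $1/n_1$ or $-1/n_2$, according to the sample containing $Y_i$. Then $\sum w_i=0$, $\sum w_i^2=1$ and $w_i^2\le1/n_0$. Almost surely, for $\gamma$-almost every $h$,
$$D^h=\sup_{0<t<1}|B_t(h)|,\qquad B_t(h)=\sum_iw_i\big(1\{U_i(h)\le t\}-t\big).$$

**Proposition 7.** *If $\beta\to\infty$ and $\beta^2=o(n_0)$, then for each $t$ and either sign,*
$$\log\int e^{\pm\beta B_t}\,d\gamma=\mathcal F_\beta(G_t,\gamma)+o_P(\beta^2).$$

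*Proof.* Changing $Y_i$ changes the left side by at most $\beta|w_i|$. By the Efron–Stein inequality, its variance is at most $\beta^2$.

For the mean we use Lindeberg's replacement method, as in Chatterjee (2005b). It suffices to treat a finitely supported measure. The partial derivatives of order $k$ of the log-integral then have absolute values summing to $O_k(\beta^k)$.

Replace the summands of $B_t$ one at a time by $w_i$ times independent copies of $G_t$. The expected Taylor expansions agree to second order. The original summand is bounded by $|w_i|$, so its remainder is $O(\beta^3|w_i|^3)$. The covariances of $G_t$ are bounded by $1$, so two Gaussian interpolations bound the expected Gaussian remainder by $O(\beta^4w_i^4)$. The total error is
$$O(\beta^3n_0^{-1/2}+\beta^4n_0^{-1})=o(\beta^2).\qquad∎$$

*Proof of Theorem 4.1.* By Propositions 6 and 7, for every real $b$,
$$c^{-2}\log\int e^{bcB_{1/2}}\,d\gamma\to\theta b^2/8\quad\text{in probability.}$$
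Every subsequence has a further subsequence on which this holds almost surely for all rational $b$, hence for all $b$ by convexity. The Gärtner–Ellis theorem then gives
$$R(c)\ge\gamma\{B_{1/2}>c\}=\exp\big(-(2/\theta+o_P(1))c^2\big).$$

For the upper bound, fix $\varepsilon\in(0,1)$ and an integer $M\geq2$ with $\varepsilon^2M/8>2/\theta+1$. Apply the exponential Markov inequality with $\beta=4(1-\varepsilon)c/\theta$. By Propositions 6 and 7,
$$\gamma\Big\{\max_{0<k<M}|B_{k/M}|>(1-\varepsilon)c\Big\}\le\exp\big(-(2(1-\varepsilon)^2/\theta-o_P(1))c^2\big).$$

It remains to control the process between grid points. For fixed $h$, the increments of $B_t(h)$ after any grid point have the law of $(B_t(h))_{t\le1/M}$. The process $B_t(h)/(1-t)$ is a martingale. At $t=1/M$ it is a sum of independent centered terms bounded by $|w_i|$, with total variance at most $2/M$. Doob's inequality therefore gives
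$$P\Big(\sup_{t\le1/M}|B_t(h)|>\varepsilon c\Big)\le2e^{-b\varepsilon c+2b^2/M},\qquad 0<b\le\sqrt{n_0}.$$
Taking $b=\varepsilon cM/4$ yields the bound $2e^{-\varepsilon^2Mc^2/8}$.

By Fubini's theorem and Markov's inequality, with probability tending to one, the directions for which some such increment exceeds $\varepsilon c$ have $\gamma$-measure at most $e^{-2c^2/\theta}$. Letting $\varepsilon\to0$ proves the first assertion.

Given the samples, $\max_{m\le N}D^{W_m}\le c$ has probability $(1-R(c))^N$. For $c=k\sqrt{\log N}$ with $k>0$, we have $NR(c)=N^{1-2k^2/\theta+o_P(1)}$. This proves (4.2). ∎

### A.5. Proof of Theorem 4.2

Condition on the stimuli. By ergodicity, every string of positive probability and length at most $L$ eventually occurs a number of times of order $n$. The other strings never occur. For large $n$, we therefore have $\hat\tau_n=\bar\tau$ exactly when the vote says "prune" at every $s\in\mathcal S$ and "keep" at every terminal branch of $\bar\tau$.

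Given the data, the number of rejections at $s$ is $\mathrm{Bin}(N_n,R_n(s))$, where
$$R_n(s)=\gamma\{h:\Delta_n^h(s)>c_{\alpha_n}\}.$$
By Markov's inequality, the vote says "prune" with probability tending to one if $N_nR_n(s)/(C_n+1)\to0$ in probability. By Chebyshev's inequality, it says "keep" with probability tending to one if this ratio tends to infinity.

Consider a terminal branch of $\bar\tau$. For almost every $h$, the Glivenko–Cantelli theorem gives $\liminf\Delta_n^h(s)/\sqrt n>0$. Since $c_{\alpha_n}=o(\sqrt n)$, we have $R_n(s)\to1$ in probability. Since $N_n/(C_n+1)\to\infty$, the vote says "keep".

Now let $s\in\mathcal S$. The subsamples associated with the strings $bs$ are independent i.i.d. samples from $Q^{w(s)}$. The quantity $R_n(s)$ lies between the maximum and the sum of the finitely many pairwise rejection fractions. Theorem 4.1 gives
$$\frac{N_nR_n(s)}{C_n+1}=\alpha_n^{\,1/\theta(a_{w(s)})-\rho+o_P(1)} .$$
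If $\rho<1/\bar\theta$, this tends to zero for every $s\in\mathcal S$. If $\rho>1/\bar\theta$, it tends to infinity for some $s\in\mathcal S$. ∎
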